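# Second-Order Realization of Regular Random Systems by Jump Linear Systems with Hidden Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the first two moments of a randomly varying linear system are exactly those of a jump linear system (JLS) with finite state dimension and finitely many unobserved modes. We answer this for *regular* systems, in which the exponentially normalized covariance operator of the Markov parameters is bounded, and is bounded below on long delays. Such a system has a realization switched by a primitive Markov chain if and only if four Hankel matrices have finite rank. The switching can be taken i.i.d. if and only if, in addition, Markov parameters over disjoint time windows are uncorrelated. When the lower bound holds at all delays, the same criterion applies to output means and covariances alone. The criterion fails if the upper bound is relaxed by a quadratic factor. The four ranks do not bound the dimension of an i.i.d. realization.

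## I. Introduction

A jump linear system (JLS) draws its state matrix at each step from a finite list of modes. Such models describe plants subject to failures, fading channels and economies that change regime [1]. Often the active mode cannot be measured, and the model must be justified from inputs and outputs.

For time-invariant systems the Ho–Kalman theorem [2] has two parts. A finite-dimensional model exists exactly when the Hankel matrix has finite rank, and this rank is the least dimension. Stochastic realization theory does the same for stationary covariances [3]. There are counterparts for JLS whose modes are observed [4], [5].

For hidden modes, Sarkar, Roozbehani and Dahleh [6] proposed to use second moments of the output. They assume that the data come from an i.i.d. JLS and, under a nondegeneracy condition, read its dimension from a rank. They then seek the modes through a nonconvex problem, which requires a matrix computed from the data to be similar to one of the form $\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma$. Later identifiability results, such as [7], also start from a switching model. This leaves open the first part of the Ho–Kalman theorem: which moment data come from a JLS at all?

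The difficulty is positivity. The matrices $\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma$ represent completely positive maps. Monràs and Winter [8] reformulate completely positive realization as the existence of a suitable invariant cone, but give no way to find that cone. Fanizza, Lumbreras and Winter [9] show, for finite-alphabet processes, that finite rank does not imply its existence. A JLS has a further constraint: the same modes must generate both the mean dynamics and the correlations between different delays.

We prove an existence theorem under a coercivity condition that we call regularity.

* A regular system has the mean and covariance of a Markov JLS if and only if four Hankel ranks are finite. For i.i.d. switching there is exactly one further condition, that disjoint windows be uncorrelated (Theorem 1).
* For strictly regular systems, the criterion also holds for the output statistics used in [6] (Theorem 2).
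* Almost every i.i.d. JLS with at least two modes, and with input and output dimensions at most the state dimension, is regular (Proposition 4).
* Regularity cannot be dropped, and the ranks do not bound the dimension of an i.i.d. realization (Propositions 5 and 6).

The proof borrows several tools. These are scalar positive realization [10], [11], Dritschel's device of dividing by Fejér weights [12], the IMS localization formula [13, Ch. 3], and unbiased rounding as used for integer-valued time series [14].

Section III sets up the problem and Section IV describes the construction. Section V contains the results and proofs, and Section VI concludes.

## II. Mathematical Notation

We write $\mathbb N=\{0,1,\dots\}$, $\mathrm{Id}$ for the identity and $\mathbf e_\alpha$ for the standard basis vectors. Matrices carry the Frobenius inner product.

A real scalar or matrix array $f$ on $\mathbb N^d$ is *rational* if its Hankel matrix $[f(\mathbf i+\mathbf j)]_{\mathbf i,\mathbf j}$ has finite rank. Equivalently, each entry of $f$ is a finite sum of products of linear recurrence sequences in the separate variables. Its one-variable sections therefore span a finite-dimensional space.

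Rational sequences are those of the form $CF^kB$. They are closed under sums, products, shifts and changes of finitely many terms. A real polynomial $q(z)=\sum_{r=0}^{d_0}q_rz^r$ is *stable* if $q_0=1$ and it has no zero in $|z|\le1$. We allow $q_{d_0}=0$. We use three known facts.

**(F1)** Finitely many rational sequences that tend to zero satisfy a common recurrence $\sum_rq_rf(i-r)=0$, $i\ge d_0$, with $q$ stable.

**(F2)** A bounded rational sequence is a finite sum of terms $T_\zeta\zeta^k$ with $|\zeta|=1$, plus a rational sequence that tends to zero.

**(F3)** ([10], [11]) A nonnegative scalar rational sequence with a finite positive limit can be written as $\beta^\top Q^k\alpha$, with $\alpha,\beta,Q$ entrywise nonnegative. We call such a sequence a *weight*.

The swap transform of [6] is the linear bijection with $\mathcal L(K\otimes K')=\operatorname{vec}K(\operatorname{vec}K')^\top$. Thus $\mathcal L(S)\succeq0$ if and only if $S$ is a sum of matrices $K\otimes K$. These sums form a cone $\mathcal P$ that is closed under multiplication.

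## III. System Model

A JLS with $s$ modes is a system

$$x_{t+1}=A_{\theta(t)}x_t+Bu_t,\qquad y_t=Cx_t,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. Inputs are deterministic and finitely supported, and the state is zero before the input starts. In a *Markov JLS*, $(\theta(t))_{t\in\mathbb Z}$ is a stationary Markov chain on $\{1,\dots,s\}$ that is primitive, meaning irreducible and aperiodic. An *i.i.d. JLS* is the special case studied in [6].

A *window* is an integer interval $I=[a,b]$ with $a\le b$. Its length is $|I|=b-a+1$. The response of (1) is

$$y_{b+1}=Du_b+\sum_{a\le b}H_{[a,b]}u_{a-1},\tag{2}$$

where $D=CB$ and $H_{[a,b]}=CA_{\theta(b)}\cdots A_{\theta(a)}B$. We set $H_{[a,b]}=0$ when $a>b$.

**Definition 1.** A *random linear system* is a map (2) in which $D$ is deterministic and the $H_I$ are any square-integrable random matrices with shift-invariant means and covariances. We put

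$$h(k)=\mathbb E H_{[0,k]},\qquad \Gamma(I,J)=\operatorname{Cov}(\operatorname{vec}H_I,\operatorname{vec}H_J).$$

The system is *centered* if $D=0$ and $h=0$.

This is the usual second-order description of a randomly varying channel [15]. It assumes no state space. By a *kernel* we mean any symmetric, shift-invariant block matrix indexed by windows. A kernel defines a quadratic form on finitely supported arrays $x=(x_I)$ of $m\times p$ matrices.

**Definition 2.** A JLS is a *realization* of a random linear system if it has the same $D$, $h$ and $\Gamma$. It is an *output realization* if, for every input, the two output sequences have the same means and covariances.

Output means determine $D$ and $h$, but output covariances determine only part of $\Gamma$. The covariance of two outputs is a quadratic form in $u$. It therefore sees only the average of the entries of $\Gamma$ belonging to

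$$\big((H_{[a,b]})_{\alpha\beta},\,(H_{[a',b']})_{\alpha'\beta'}\big)\quad\text{and}\quad\big((H_{[a',b]})_{\alpha\beta'},\,(H_{[a,b']})_{\alpha'\beta}\big).$$

This exchange takes overlapping pairs of windows to overlapping pairs. For a disjoint pair it produces an empty window, which contributes zero. Let $\bar\Gamma$ be the average above on overlapping pairs, and let $\bar\Gamma=\Gamma$ on disjoint pairs. Knowing all output covariances is then the same as knowing $\bar\Gamma$. In other words, for every kernel $Z$,

$$\bar Z=0\iff x^\top Zx=0\ \text{ whenever } x_{[a,b]}=v_bu_{a-1}^\top,\tag{3}$$

where $u$ and $v$ are finitely supported.

Up to translation and interchange, two windows are nested, staggered or disjoint. So a kernel is described by three arrays on $\mathbb N^3$:

$$\begin{aligned}\gamma_1(i,k,j)&=\Gamma([-i,k+j],[0,k]),\\ \gamma_2(i,k,j)&=\Gamma([-i,k],[0,k+j]),\\ \gamma_3(i,k,j)&=\Gamma([-i,0],[k+1,k+1+j]).\end{aligned}\tag{4}$$

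**Definition 3.** A kernel has *finite Hankel rank* if $\gamma_1,\gamma_2,\gamma_3$ are rational. It is *local* if $\gamma_3=0$.

**Definition 4.** A random linear system is *regular* if there are $\rho,c_1,c_2>0$ and $k_0\in\mathbb N$ such that, for all finitely supported $x$,

$$c_1\sum_{|I|>k_0}\rho^{|I|}\|x_I\|^2\le\operatorname{Var}\sum_I\langle x_I,H_I\rangle\le c_2\sum_I\rho^{|I|}\|x_I\|^2.\tag{5}$$

It is *strictly regular* if one can take $k_0=0$.

Condition (5) is the analogue of a spectral density that is bounded above and away from zero. For $\rho=1$ it reads $c_1\Pi\preceq\Gamma\preceq c_2\mathrm{Id}$, where $\Pi$ projects onto the windows longer than $k_0$.

**Example 1.** Let $D=0$, and let the $H_I$ be independent scalars with mean zero and variance $f(|I|)$. We call this the *white system* with profile $f$. It is local, and it has finite Hankel rank exactly when $f$ is rational. It is strictly regular exactly when $c_1\rho^k\le f(k)\le c_2\rho^k$. The profile is the variance of the impulse response, so every output realization must reproduce it.

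## IV. Algorithmic Setup

We assemble realizations with three operations, each of which preserves the form (1).

*Parallel connection.* Joining JLS with independent switching adds their means and their kernels. A product of primitive chains is primitive, and a product of i.i.d. sequences is i.i.d.

*Scaling.* Multiplying all modes by $\sqrt\rho$ multiplies $H_I$ by $\rho^{|I|/2}$. This preserves Definition 3 and equality of output statistics.

*Filtering.* Define commuting isometries on square-summable arrays by $(Lx)_{[a,b]}=x_{[a+1,b]}$ and $(Rx)_{[a,b]}=x_{[a,b-1]}$, where empty windows give zero. Passing the input and output of a centered system through a stable polynomial filter $q$ replaces $\Gamma$ by $X\Gamma X^\top$, where $X=q(L)q(R)$. The filters $1/q$ undo this. They add only deterministic states, so $B$ and $C$ remain independent of the mode.

Next we describe two building blocks. Fix $\ell\ge1$. For $(c,e)\in\mathbb Z^2$, let the *box* $\mathcal B_{c,e}$ consist of the windows $[c-i,e+j]$ with $0\le i,j<\ell$. The number of boxes containing both $I=[a,b]$ and $J=[a',b']$ is $\ell^2\Phi(I,J)$, where

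$$\Phi(I,J)=\Big(1-\frac{|a-a'|}{\ell}\Big)_+\Big(1-\frac{|b-b'|}{\ell}\Big)_+ .$$

Write $\circ$ for blockwise multiplication and $1_{\mathcal B}$ for the coordinate projection onto $\mathcal B$. Then

$$\Phi\circ\Gamma=\ell^{-2}\sum_{c,e}1_{\mathcal B_{c,e}}\,\Gamma\,1_{\mathcal B_{c,e}}.\tag{6}$$

Let $\Omega(k)$, $k\in\mathbb N$, be symmetric matrices whose block rows and columns are indexed by the pairs $(i,j)$. We write $\mathcal K[\Omega]$ for the kernel obtained by placing $\Omega(e-c)$ on $\mathcal B_{c,e}\times\mathcal B_{c,e}$ and summing over all $c\le e$.

**Lemma 1.** *Let $\Omega(k)=\sum_\nu r_\nu(k)g_\nu(k)g_\nu(k)^\top$ be a finite sum, with weights $r_\nu$ and rational vector sequences $g_\nu$. Then $\mathcal K[\Omega]$ is the kernel of a centered i.i.d. JLS.*

*Proof.* By parallel connection it suffices to treat one term. Write $g(k)=(\operatorname{vec}G_{ij}(k))_{i,j}$. The matrix whose $(j,i)$ block is $G_{ij}(k)$ is rational, so it equals $C_0F^kB_0$. By (F3), $r(k)=\beta^\top Q^k\alpha$.

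Form $\tilde\alpha_t,\tilde\beta_t,\tilde Q_t$ by taking entrywise square roots and giving every entry, at every time, its own independent fair sign. The mode at time $t$ is the list of signs at that time. Put

$$\zeta_{[c,e]}=\tilde\beta_e^\top\tilde Q_e\cdots\tilde Q_{c+1}\tilde\alpha_c .$$

Expand this as a sum over paths of indices. Distinct pairs consisting of a window and a path carry distinct nonempty products of signs. Hence the $\zeta_{[c,e]}$ have mean zero, are uncorrelated, and have variance $r(e-c)$.

Let $U_t=(u_{t-1},\dots,u_{t-\ell})$ be an input delay line. Let $\Sigma$ move block $j$ of a vector to block $j-1$, discarding block $0$. Define

$$w_{t+1}=(\tilde Q_t\otimes F)w_t+(\tilde\alpha_t\otimes B_0)U_t,\qquad v_{t+1}=\Sigma v_t+(\tilde\beta_t^\top\otimes C_0)w_{t+1},$$

and let $y_t$ be block $0$ of $v_t$. Substituting for $w_{t+1}$ gives a system (1) with state $(U,w,v)$ and $CB=0$. Its Markov parameters are

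$$H_{[a,b]}=\sum_{c\le e:\ [a,b]\in\mathcal B_{c,e}}\zeta_{[c,e]}\,G_{c-a,\,b-e}(e-c).$$

Their covariance is $\mathcal K[\Omega]$. ∎

**Lemma 2.** *For every stable $q$, some zero-mean function of a stationary primitive finite Markov chain has spectral density $1/|q|^2$.*

*Proof.* We may assume $d_0\ge1$. Put $\kappa=\sum_r|q_r|\ge1$. The state is an integer vector $(\eta_{t-1},\dots,\eta_{t-d_0})$. Let $\hat\eta_t=-\sum_{r\ge1}q_r\eta_{t-r}$. Draw $\eta_t$ from a law that has mean $\hat\eta_t$ and whose support is the set of all integers within distance $\kappa$ of $\hat\eta_t$. Such a law exists because this set has points on both sides of $\hat\eta_t$.

The error $\varepsilon_t=\sum_rq_r\eta_{t-r}$ is bounded by $\kappa$. Since $q$ is stable, only finitely many states are reachable from $0$.

The state $0$ is reachable from every state. To see this, continue the state by the noiseless real recurrence, and round each term of that trajectory to a nearest integer. The resulting path has $|\varepsilon_t|\le\kappa/2$ and is eventually zero. As $0$ also has a self-loop, the chain on the states reachable from $0$ is primitive.

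In the stationary chain, $\varepsilon_t$ is a martingale difference sequence with constant positive variance. So $\eta=q^{-1}\varepsilon$ has mean zero and, after multiplication by a constant, the required density. ∎

Algorithm 1 shows how the blocks are combined. The next section justifies each step.

> **Algorithm 1: Constructing a JLS**
>
> **Input:** $(D,h,\Gamma)$ of a regular system, with $h$ rational and $\Gamma$ of finite Hankel rank.
> **Output:** a realization, which is i.i.d. if $\Gamma$ is local.
>
> 1. Realize $(D,h)$ by a time-invariant system and subtract it. Scale to $\rho=1$.
> 2. Filter the input and output so as to cancel the poles of (4) in $i$ and $j$.
> 3. Split the filtered kernel into a positive semidefinite part on short windows and a part $\mathcal K[\Omega]$.
> 4. Realize the first part from its innovations and the second by Lemma 1.
> 5. Connect the two in parallel, undo the filtering and scaling, and add the mean.

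## V. Main Results

We begin with the necessary conditions.

**Proposition 1.** *For a Markov JLS, $h$ is rational, and $\Gamma$ and $\bar\Gamma$ have finite Hankel rank. For an i.i.d. JLS both kernels are local.*

*Proof.* Let $P$ be the transition matrix and $\mu$ the stationary law. For a matrix-valued function $F$ of the mode, put $\hat F=\sum_\sigma P^\top\mathbf e_\sigma\mathbf e_\sigma^\top\otimes F(\sigma)$. Then

$$\mathbb E[F_T(\theta(T))\cdots F_0(\theta(0))]=(\mathbf 1^\top\otimes\mathrm{Id})\hat F_T\cdots\hat F_0(\mu\otimes\mathrm{Id}).$$

Taking $F_t=A$ shows that $h$ is rational.

Apart from the constant factors $C\otimes C$ and $B\otimes B$, the matrix $H_I\otimes H_J$ is also such a product. Its factor at time $t$ is $A\otimes A$, $A\otimes\mathrm{Id}$, $\mathrm{Id}\otimes A$ or $\mathrm{Id}$, according to which windows contain $t$. In each case of (4), its expectation is thus a product of constant matrices and three matrix powers with exponents $i,k,j$. This is rational, and so is $\mathbb EH_I\otimes\mathbb EH_J$.

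The arrays of $\bar\Gamma$ are entrywise linear combinations of those of $\Gamma$ at the same $(i,k,j)$. Under i.i.d. switching, disjoint windows involve independent modes. ∎

Systems with finite memory need no coercivity.

**Proposition 2.** *Let $\Gamma\succeq0$ be a kernel supported on windows of length at most $K$.*

*(a) If $\Gamma$ is local, it is the kernel of a centered i.i.d. JLS.*

*(b) If every sequence $\gamma_3(i,\cdot,j)$ is rational and tends to zero, $\Gamma$ is the kernel of a centered Markov JLS.*

*Proof.* Take zero-mean random matrices $H_I$ with covariance $\Gamma$, and let $Y_b$ list the entries of $H_{[b,b]},\dots,H_{[b-K+1,b]}$. Let $\mathcal H_b$ be the closed span of the components of all $Y_t$ with $t\le b$. The spaces $\mathcal H_b\ominus\mathcal H_{b-1}$ are finite-dimensional and mutually orthogonal. They have orthonormal bases $(\varepsilon_b^\nu)_\nu$ that are shifts of one another.

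(a) The entries of $H_{[a,b]}$ lie in $\mathcal H_b$. By locality they are orthogonal to $\mathcal H_{a-1}$. Therefore

$$H_{[a,b]}=\sum_{t=a}^b\sum_\nu\varepsilon_t^\nu\,G^\nu_{t-a,\,b-t},$$

with $G^\nu_{ij}=0$ for $i+j\ge K$. Apply Lemma 1 with $\ell=K$, $r_\nu=1$, $g_\nu(0)=(\operatorname{vec}G^\nu_{ij})_{i,j}$ and $g_\nu(k)=0$ for $k\ge1$.

(b) By (F1), the autocovariance of $Y$ satisfies a stable recurrence $q$ at all large lags. So $\tilde Y_b=\sum_rq_rY_{b-r}$ has only finitely many nonzero autocovariances. The same orthogonal decomposition, applied to $\tilde Y$, writes it as a finite moving average $V*\varepsilon$ of finite-dimensional white noise. Thus $Y=V*(q^{-1}\varepsilon)$.

Replace the components of $q^{-1}\varepsilon$ by independent copies of the process in Lemma 2. This leaves the covariance of $Y$ unchanged. Now $Y_b$ is a function of a fixed number of consecutive states of a primitive chain. The blocks of states that have positive probability form another primitive chain, which we take as $\theta(b)$. An input delay line and an output register then implement $y_{b+1}=\sum_aH_{[a,b]}u_{a-1}$ in the form (1). ∎

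In particular, every local system agrees in mean and covariance with some i.i.d. JLS on all windows up to any given length. The difficulty is to match all lengths with one finite model.

The next lemma handles long windows. The projection $\pi$ in it allows for data that determine only $\bar\Gamma$.

**Lemma 3.** *Let $\pi$ be a linear projection on the real symmetric matrices of a fixed size. Let $\Omega(k)\succeq0$ be bounded, with $\Omega(k)\succeq\epsilon\,\mathrm{Id}$ for some $\epsilon>0$ and all large $k$. If $\pi\Omega$ is rational, then*

$$\pi\Omega(k)=\pi\sum_\nu r_\nu(k)g_\nu(k)g_\nu(k)^\top\qquad(k\in\mathbb N)$$

*for finitely many weights $r_\nu$ and bounded rational $g_\nu$.*

*Proof.* Let $\omega$ list the unimodular numbers in (F2), and let $\mathbb G$ be the closure of $\{\omega^k\}$ in the corresponding torus. This is a compact abelian Lie group, and each of its points is a limit of $\omega^{k}$ along some sequence $k\to\infty$. Write

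$$\pi\Omega(k)=T(\omega^k)+\Delta(k),$$

where $T$ is a trigonometric polynomial on $\mathbb G$, and $\Delta$ is rational and tends to zero. Both take real symmetric values fixed by $\pi$.

Given $z\in\mathbb G$, choose a subsequence along which $\omega^k\to z$ and $\Omega(k)$ converges. This gives $Z_z\in\ker\pi$ with $T(z)+Z_z\succeq\epsilon\,\mathrm{Id}$. A partition of unity then gives a smooth map $Z:\mathbb G\to\ker\pi$ with $T+Z\succeq\frac{3\epsilon}4\mathrm{Id}$.

The function $V=(T+Z-\frac\epsilon2\mathrm{Id})^{1/2}$ is smooth, so its Fourier series converges absolutely. Let $V_1$ be a real partial sum of this series. Then

$$E=\pi(V^2-V_1V_1^\top)=T-\pi\big(\tfrac\epsilon2\mathrm{Id}+V_1V_1^\top\big)$$

is a trigonometric polynomial. By the choice of $V_1$, the sum of the absolute values of its coefficients can be made arbitrarily small. We have

$$\pi\Omega(k)=\pi\Big[V_1(\omega^k)V_1(\omega^k)^\top+\tfrac\epsilon2\mathrm{Id}+E(\omega^k)+\Delta(k)\Big].$$

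It remains to absorb $E$ and $\Delta$. Put $O_{\alpha\beta}=\mathbf e_\alpha\mathbf e_\beta^\top+\mathbf e_\beta\mathbf e_\alpha^\top$. The sequence $E(\omega^k)$ is a finite sum of terms

$$\operatorname{Re}(c\zeta^k)\,O_{\alpha\beta}=\operatorname{Re}(vv^*)-|c|(\mathbf e_\alpha\mathbf e_\alpha^\top+\mathbf e_\beta\mathbf e_\beta^\top),\qquad v=|c|^{-1/2}c\,\zeta^k\mathbf e_\alpha+|c|^{1/2}\mathbf e_\beta,$$

with $|\zeta|=1$. Here $\operatorname{Re}(vv^*)$ is a sum of two real terms $gg^\top$. The sequence $\Delta$ is a finite sum of terms

$$f(k)\,O_{\alpha\beta}=gg^\top-\delta\,\mathbf e_\alpha\mathbf e_\alpha^\top-\delta^{-1}f(k)^2\mathbf e_\beta\mathbf e_\beta^\top,\qquad g=\delta^{1/2}\mathbf e_\alpha+\delta^{-1/2}f(k)\mathbf e_\beta,$$

where $f$ is rational and tends to zero, and $\delta>0$ is arbitrary.

Combine the negative diagonal terms with $\frac\epsilon2\mathrm{Id}$. If $\delta$ and the coefficients of $E$ are small enough, the resulting diagonal entries are rational and have positive limits. This gives the required form for all $k$ from some $k_1$ on. For $k<k_1$, reset every $r_\nu(k)$ to $1$ and every $g_\nu(k)$ to $0$. Then add finitely supported terms $gg^\top$ that sum to $\Omega(k)$ at these indices. ∎

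Call a kernel *banded* if, for some $d$, the following hold.

1. For overlapping $[a,b]$ and $[a',b']$, its entry is zero unless $|a-a'|,|b-b'|\le d$.
2. For disjoint windows, its entry is zero unless both have length at most $d$.
3. Every $\gamma_3(i,\cdot,j)$ is rational and tends to zero.

**Proposition 3.** *Let $\pi$ be the identity or the map $\Gamma\mapsto\bar\Gamma$. Let $\Gamma$ be a banded kernel with bounded entries such that $\Gamma\succeq c_1\Pi$, where $c_1>0$. Suppose that*

$$k\mapsto(\pi\Gamma)([-i,k+j],[-i',k+j'])\tag{7}$$

*is rational for all $i,j,i',j'\in\mathbb N$. Then some centered Markov JLS has a kernel $\Gamma'$ with $\pi\Gamma'=\pi\Gamma$. If $\Gamma$ is local, this JLS can be taken i.i.d.*

*Proof.* Enlarge $d$ so that $d\ge k_0$, and take $\ell\ge2d$. Let $\vartheta_I$ equal $0$ for $|I|\le2\ell$, equal $\frac12\arccos(-1)$ (a right angle) for $|I|\ge3\ell$, and be linear in $|I|$ between these lengths. Put

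$$\Psi(I,J)=\cos\vartheta_I\cos\vartheta_J+\sin\vartheta_I\sin\vartheta_J\,\Phi(I,J).$$

Suppose that $\Gamma(I,J)\neq0$. If the windows are disjoint, or one of them has length at most $k_0$, then both have length at most $3d\le2\ell$. In that case $\Psi(I,J)=1$ exactly. In the remaining case their endpoints differ by at most $d$, so

$$\Psi(I,J)=\cos(\vartheta_I-\vartheta_J)-\sin\vartheta_I\sin\vartheta_J\,(1-\Phi(I,J))=1-O(d/\ell).$$

For large $\ell$, define $\Gamma^\sharp$ by dividing each nonzero block of $\Gamma$ by $\Psi$. The difference $\Gamma^\sharp-\Gamma$ involves only windows longer than $k_0$. Each of its block rows has at most $(2d+1)^2$ nonzero blocks, all of size $O(1/\ell)$. We can therefore fix $\ell$ so that

$$\Gamma^\sharp\succeq\tfrac12c_1\Pi .$$

Since $\Gamma=\Psi\circ\Gamma^\sharp$, equation (6) gives the exact decomposition

$$\Gamma=(\cos\vartheta)\Gamma^\sharp(\cos\vartheta)+\ell^{-2}\sum_{c,e}1_{\mathcal B_{c,e}}(\sin\vartheta)\Gamma^\sharp(\sin\vartheta)1_{\mathcal B_{c,e}},\tag{8}$$

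where $\cos\vartheta$ and $\sin\vartheta$ act diagonally.

The first term of (8) is positive semidefinite and is supported on lengths at most $3\ell$. It agrees with $\Gamma$ on disjoint pairs. Proposition 2 realizes it, with i.i.d. switching if $\Gamma$ is local.

A box with $c>e$ contains only windows shorter than $2\ell$, on which $\sin\vartheta=0$. So the second term of (8) is $\mathcal K[\Omega]$ for a bounded sequence $\Omega(k)\succeq0$. For $k\ge3\ell$,

$$\Omega(k)=\ell^{-2}\,\Gamma^\sharp|_{\mathcal B_{0,k}}=\ell^{-2}\,(\Gamma/\Phi)|_{\mathcal B_{0,k}}\succeq\frac{c_1}{2\ell^2}\mathrm{Id}.$$

Two overlapping windows lie in a box if and only if they still do after their left endpoints are exchanged. This exchange also leaves $\Phi$ unchanged. Hence $\pi$ acts as a projection on matrices indexed by a box, and $\pi\mathcal K[\Omega]=\mathcal K[\pi\Omega]$. By (7), $\pi\Omega$ is rational.

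Lemmas 3 and 1 now give a centered i.i.d. JLS whose kernel has the same image under $\pi$ as $\mathcal K[\Omega]$. Connect it in parallel with the realization of the first term. ∎

**Theorem 1.** *Let a random linear system be regular.*

*(a) It is realized by a Markov JLS if and only if $h$ is rational and $\Gamma$ has finite Hankel rank.*

*(b) It is realized by an i.i.d. JLS if and only if, in addition, $\Gamma$ is local.*

*If also $\rho<1$ and $h(k)\to0$, these realizations can be taken mean-square stable.*

*Proof.* Necessity is Proposition 1. For sufficiency, realize the rational sequence $D,h(0),h(1),\dots$ by a minimal time-invariant system, to be connected in parallel. After subtracting it and scaling, we may assume that the system is centered and that $\rho=1$.

*Choice of filter.* By (5), $\Gamma$ is a bounded operator, so its rows and columns are square summable. Suppose that $i$ alone or $j$ alone varies in (4), or that $k$ alone varies in $\gamma_3$. Then one window stays fixed while the other runs through distinct windows. All these sections therefore tend to zero. They span a finite-dimensional space, so by (F1) they satisfy one stable recurrence $q$, of order $d_0$.

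Put $X=q(L)q(R)$ and $G=X\Gamma X^\top$. For $I=[a,b]$ and $J=[a',b']$,

$$G(I,J)=\sum_{r_1,\dots,r_4}q_{r_1}q_{r_2}q_{r_3}q_{r_4}\,\Gamma([a+r_1,b-r_2],[a'+r_3,b'-r_4]).\tag{9}$$

*The kernel $G$ is banded.* Fix $b$ and $J$. On the range $a\le\min(a',b)$, the sequence $\Gamma([a,b],J)$ is a section of one of the arrays (4) in the variable $i=\min(a',b)-a$. Summing (9) over $r_1$ first, we find that

$$G(I,J)=0\quad\text{if } a\le\min(a',b)-2d_0 .$$

In the same way, the sections in $j$ give $G(I,J)=0$ if $b\ge\max(b',a)+2d_0$. Both statements also hold with $I$ and $J$ interchanged. Together they give conditions 1 and 2 of bandedness, with $d=2d_0$.

By (9), for large $k$ each section of $G$ in $k$ is a fixed linear combination of shifted sections of $\Gamma$. For disjoint pairs only $\gamma_3$ occurs. This gives condition 3 and the rationality of (7). It also shows that $G$ is local if $\Gamma$ is. The entries of $G$ are bounded.

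*The lower bound survives.* Since $q$ is stable, $X^{-1}$ is bounded and is a power series in $L$ and $R$. These operators lengthen windows, so $X^{-1}\Pi=\Pi X^{-1}\Pi$. Hence $\Pi=X\Pi X^{-1}\Pi$. Transposing gives $\|\Pi x\|\le\|X^{-1}\|\,\|\Pi X^\top x\|$, and therefore

$$G\succeq c_1X\Pi X^\top\succeq c_1\|X^{-1}\|^{-2}\,\Pi .\tag{10}$$

Proposition 3, with $\pi$ the identity, realizes $G$. Applying the filters $1/q$ realizes $\Gamma$.

*Stability.* Every $g$ and $r$ to which we applied Lemma 1 is bounded. Choose $(C_0,F,B_0)$ minimal, and delete the indices of $Q$ that lie on no path from the support of $\alpha$ to that of $\beta$. Then $F$ and $Q$ have spectral radius at most $1$. The mean square norm of a product of $t$ factors $\tilde Q_\tau\otimes F$ is $(\mathbf 1^\top Q^t\mathbf 1)\|F^t\|^2$, which grows at most polynomially.

All other states belong to delay lines or stable filters, connected in cascade with bounded coefficients. So the unforced state of the centered, normalized system grows at most polynomially in mean square. Restoring the factor $\sqrt\rho<1$ makes it decay exponentially. The system realizing the mean is stable because $h(k)\to0$. ∎

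We now turn to output statistics. The unobserved part $\Gamma-\bar\Gamma$ need not have finite Hankel rank, so Theorem 1 does not apply directly.

**Theorem 2.** *Let a random linear system be strictly regular.*

*(a) It has a Markov output realization if and only if $h$ is rational and $\bar\Gamma$ has finite Hankel rank.*

*(b) It has an i.i.d. output realization if and only if, in addition, $\bar\Gamma$ is local.*

*Proof.* Necessity is Proposition 1. For sufficiency, again reduce to a centered system with $\rho=1$.

The sections of $\bar\Gamma$ needed to choose the filter are averages of the corresponding sections of $\Gamma$, so they tend to zero. Choose $q$ and $X$ for $\bar\Gamma$ as above. Then $G=X\bar\Gamma X^\top$, defined entrywise as in (9), is banded, has bounded entries, and has rational sections in $k$. It is local if $\bar\Gamma$ is.

Put $Z=X(\Gamma-\bar\Gamma)X^\top$. The operator $X^\top$ takes arrays of the form $v_bu_{a-1}^\top$ to arrays of the same form. Hence $\bar Z=0$ by (3). By (10) with $\Pi=\mathrm{Id}$, we have $G+Z\succeq c_3\mathrm{Id}$ for some $c_3>0$. Consider

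$$G'=G+\Phi\circ Z=\Phi\circ(G+Z)+(1-\Phi)\circ G .$$

By (6), $\Phi\circ(G+Z)\succeq c_3\mathrm{Id}$.

The absolute row sums of $(1-\Phi)\circ G$ tend to zero uniformly as $\ell\to\infty$. Indeed, each row has a bounded number of nonzero entries at overlapping pairs, each of size $O(1/\ell)$. The entries at disjoint pairs come from finitely many summable sequences, to which dominated convergence applies. Thus $G'\succeq\frac12c_3\mathrm{Id}$ for some $\ell$.

The kernel $Z$ has bounded entries and vanishes on disjoint pairs. So $G'$ is banded with bounded entries, and it is local if $G$ is. Also $\overline{G'}=\bar G$, because $\Phi$ is unchanged by exchanging left endpoints.

Apply Proposition 3 to $G'$, with $\pi\Gamma=\bar\Gamma$. It gives a JLS with the output statistics of $G+Z=X\Gamma X^\top$. Undoing the filters completes the proof. ∎

We next show that regularity is the typical case.

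**Proposition 4.** *Consider an i.i.d. JLS whose modes all have positive probability. Suppose that*

*(i) the products of modes of some fixed length $k_1$ span $\mathbb R^{n\times n}$;*

*(ii) $A_2-A_1$ is invertible, and $B$ and $C^\top$ are injective.*

*Then the system is regular. It is strictly regular if also*

*(iii) for each $k\in\mathbb N$, the matrices $C(A_\sigma-A_1)(A_2-A_1)^kB$ span $\mathbb R^{m\times p}$.*

*For $m,p\le n$, conditions (i) and (ii) hold almost everywhere when $s\ge2$, and (iii) holds almost everywhere when $s>mp$.*

*Proof.* The map $P\mapsto\mathbb E[A^\top PA]$ preserves the positive semidefinite cone. So it has a nonzero eigenvector $P\succeq0$ with eigenvalue $\rho\ge0$. By (i), its $k_1$-th power takes $P$ to a positive definite matrix. Hence $\rho>0$ and $P\succ0$. After scaling and a change of basis, $\mathbb E[A^\top A]=\mathrm{Id}$.

Write $A_{\theta(t)}=M+N_t$ with $M=\mathbb EA$. By (ii), $\mathbb E[N^\top N]$ and $\mathbb E[NN^\top]$ are positive definite. In particular $M^\top M\prec\mathrm{Id}$.

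Put $T_{[c,c]}=N_c$, and $T_{[c,e]}=N_eA_{\theta(e-1)}\cdots A_{\theta(c+1)}N_c$ for $c<e$. These matrices have mean zero. They are uncorrelated, because the outermost endpoint at which two windows differ contributes an independent factor of mean zero. Grouping terms by the first and last factor $N$ gives

$$H_{[a,b]}-\mathbb EH_{[a,b]}=\sum_{[c,e]\subseteq[a,b]}CM^{b-e}T_{[c,e]}M^{c-a}B .$$

Therefore

$$x^\top\Gamma x=\sum_W\mathbb E\langle Y_W,T_W\rangle^2,\qquad Y_{[c,e]}=\sum_{i,j\ge0}(CM^j)^\top x_{[c-i,e+j]}(M^iB)^\top.\tag{11}$$

The map $x\mapsto Y$ is bounded, and so are the numbers $\mathbb E\|T_W\|^2$. This proves the upper bound in (5).

For the lower bound, write a product of at least $2k_1$ modes as $U_1VU_2$, where $U_1$ and $U_2$ have length $k_1$. By (i), the second moment matrices of $\operatorname{vec}U_1$ and $\operatorname{vec}U_2$ are positive definite. Averaging over $U_1$ and then $U_2$ gives

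$$\mathbb E\langle Y,U_1VU_2\rangle^2\ge c_4\|Y\|^2\,\mathbb E\|V\|^2=c_4n\|Y\|^2 .$$

Apply this with $N_e^\top YN_c^\top$ in place of $Y$. We obtain $\mathbb E\langle Y,T_W\rangle^2\ge c_5\|Y\|^2$ whenever $|W|>k_0:=2k_1+1$. Moreover,

$$C^\top x_{[c,e]}B^\top=Y_{[c,e]}-M^\top Y_{[c,e+1]}-Y_{[c-1,e]}M^\top+M^\top Y_{[c-1,e+1]}M^\top .$$

By (ii), $\|\Pi x\|$ is thus at most a constant times $\|\Pi Y\|$. With (11), this proves regularity.

Under (iii), $\operatorname{vec}(CT_WB)$ has a positive definite covariance for every $W$. Now $Y_W$ equals $C^\top x_WB^\top$ plus terms from longer windows. So (11) bounds $\sum_{|W|=k}\|x_W\|^2$ by a constant times $x^\top\Gamma x+\sum_{|I|>k}\|x_I\|^2$. Downward induction from $k=k_0$ gives strict regularity.

Finally, each of these countably many rank conditions holds almost everywhere if it holds somewhere. This is clear for (ii). For (i) with $k_1=2n-1$, take $A_1$ to be the cyclic shift and $A_2=\mathbf e_1\mathbf e_1^\top$. For (iii), take $A_2-A_1=\mathrm{Id}$ and full-rank $B,C$ with $CB\ne0$, and use the other modes to complete a basis. ∎

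For stationary processes, a rational covariance has a finite-dimensional model without any coercivity assumption [3]. For JLS this is false.

**Proposition 5.** *Let $f(k)=k^2\big(1-\cos(2\pi\sqrt2\,k)\big)-\frac14$. Then $f$ is rational and $\frac14\le f(k)\le2k^2$ for $k\ge1$. The white system with profile $f$ has no Markov output realization.*

*Proof.* Since $|2k^2-j^2|\ge1$ for all integers $j$, the distance from $k\sqrt2$ to $\mathbb Z$ is at least $1/(4k)$. The bounds follow from $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$.

Suppose that a Markov JLS, with transition matrix $P$ and stationary law $\mu$, reproduces $f$. Put $K_{\sigma\tau}=\sqrt{P_{\sigma\tau}}\,\mathbf e_\tau\mathbf e_\sigma^\top\otimes A_\sigma$ and $S=\sum K_{\sigma\tau}\otimes K_{\sigma\tau}\in\mathcal P$. Then $f(k)=\varphi(S^k)$, where

$$\varphi(Y)=\operatorname{vec}(\mathrm{Id}\otimes C^\top C)^\top\,Y\,\operatorname{vec}(\operatorname{diag}\mu\otimes BB^\top).$$

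The functional $\varphi$ is nonnegative on $\mathcal P$.

For each nonzero eigenvalue $\lambda$ of $S$, let $E_\lambda$ be the spectral projection and let $\omega_\lambda=\lambda/|\lambda|$. Let $\mathbb G$ be the closure of the powers of $\omega=(\omega_\lambda)$. Its identity component $\mathbb G_0$ is a torus, possibly trivial. For $z\in\mathbb G$ put

$$S(k,z)=\sum_\lambda z_\lambda\,\omega_\lambda^{-k}S^kE_\lambda .$$

This is a real polynomial in $S$, so $\mathcal L(S(k,z))$ is real symmetric. Also $S(k,z)^N=S(Nk,z^N)$, and $S(k,\omega^k)=S^k\in\mathcal P$ for large $k$.

Each principal minor of $\mathcal L(S(k,z))$ is a finite sum of terms $k^j\varrho^k\psi(z)$, with $\varrho>0$ and $\psi$ a real trigonometric polynomial. Suppose that the minor is not identically zero on $\mathbb G_0$. Then the coefficient $\psi$ of its fastest growing term there is nonnegative on $\mathbb G_0$, because $\omega^k$ visits every nonempty open subset infinitely often.

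Points of finite order are dense in $\mathbb G_0$. So we can choose $z_0$, of some order $N$, at which all these leading coefficients are positive. For large $k$, all principal minors at $z_0$ are then nonnegative. Hence $S(k,z_0)\in\mathcal P$, and so $S(Nk,1)\in\mathcal P$.

But $\varphi(S(k,1))$ is obtained from $f(k)$ by replacing each exponential $\lambda^k$ by $|\lambda|^k$. It therefore equals $-\frac14$, which is a contradiction. ∎

This system satisfies the lower bound of (5) with $\rho=1$, and the upper bound with any $\rho>1$. So neither bound can be dropped from Theorems 1 and 2.

Our last result concerns the dimension. It is modeled on an example of Benvenuti and Farina for positive systems [16].

**Proposition 6.** *There are strictly regular white systems whose profiles have Hankel rank $3$ and whose smallest i.i.d. output realizations have arbitrarily large dimension.*

*Proof.* Let $f_\alpha(k)=(1-\alpha4^{-k})(1-2\alpha4^{-k})$. For $\alpha=\frac32\cdot4^l$ with $l\ge1$, this sequence is positive and tends to $1$. By Theorem 1, its white system has an i.i.d. realization.

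Let $\mathcal A_n$ be the set of $\alpha$ such that $f_\alpha(k)=(C\otimes C)S^k(B\otimes B)$ for all $k\ge1$, for some $B,C^\top\in\mathbb R^n$ and $S\in\mathcal P$. It contains every $\alpha$ that admits an i.i.d. output realization of dimension $n$. Only the equations with $k\le n^2+3$ are needed, so $\mathcal A_n$ is semialgebraic.

The set $\mathcal A_n$ omits every $\alpha=\frac34\cdot4^l$ with $l\ge1$, since then $f_\alpha(l)<0$. Being a finite union of points and intervals, it is therefore bounded above. So the least dimension for $\alpha=\frac32\cdot4^l$ tends to infinity with $l$. ∎

**Remark 1.** Although no formula in the ranks gives it, the minimal pair is computable in the setting of Theorem 1(b). Here the minimal pair consists of the least dimension $n$ of an i.i.d. realization and the least number $s$ of modes in that dimension. We assume that the data are given by recurrences and initial values with real algebraic coefficients.

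The first two moments of an i.i.d. JLS depend on the modes only through the mean and covariance of $A$. So $s\le n^2+1$ modes always suffice in dimension $n$. For fixed $(n,s)$, all the arrays satisfy recurrences of known orders. Realizability is then a finite system of polynomial equations and inequalities, which Tarski's algorithm decides. Theorem 1 guarantees that the search over $n$ ends.

## VI. Conclusion

We characterized the regular random linear systems whose first two moments come from a JLS with hidden modes. Finite Hankel rank is the only condition for Markov switching, and locality is the only further condition for i.i.d. switching. For strictly regular systems, the same holds for output statistics.

Three limitations remain. Theorem 2 is proved only for $k_0=0$, and we do not know whether it extends to all regular systems. Our construction makes no attempt to be minimal, and a dimension bound in terms of the ranks and the constants in (5) would be useful. Finally, the results concern two moments and not the full law. For an i.i.d. JLS, the process $H_{[t,t+1]}$ is a function of two consecutive i.i.d. variables, and not every stationary one-dependent process has this form [17]. Realization in law therefore requires more than independence over disjoint windows.
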